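# Tree Pruning With Pessimistic Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pessimistic pruning, in the form given by Mansour and by Kearns and Mansour, traverses a classification tree from the bottom up. It discards each branch that reduces the training error by at most α times a local square root penalty. Scott asked whether the trees obtained as α varies are nested and can be computed quickly, as they are for a global subadditive penalty. We show that in the worst case, over trees with $N$ leaves and training samples of unrestricted size, there are $N^{\Theta(\log N/\log\log N)}$ such trees. The upper bound holds for all node-dependent penalties that are positive, nondecreasing, and subadditive. The lower bound uses two classes and $2^{O(\log^4 N)}$ training points, and superpolynomially many points are necessary. When class counts are given in binary and the input has length $\ell$, the validation error can be minimized over α in time $\ell^{O(\log\ell/\log\log\ell)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.**

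***Index Terms*—Decision trees, pessimistic pruning, regularization paths, subadditive penalties, tree pruning.**

## I. Introduction

Most rules for pruning a decision tree contain a tuning parameter, so they produce a family of trees from which one must be selected. In this paper we determine how large that family can be when the penalty is applied one node at a time.

We use the notation of [1]. Let $T$ be a rooted binary tree with $|T|$ leaves. A node $t$ has depth $d_t$ and branch $T_t$. An internal node, or *split*, has children $l(t)$ and $r(t)$. We write $S\preccurlyeq T$ if $S$ is a pruned subtree of $T$, and $[[t,U,V]]$ for the tree with root $t$ and branches $U,V$. Logarithms are to base two.

Each split $t$ carries a *gain* $a_t\ge0$. For a subtree $S$, let $k(S)=|S|-1$ be its number of splits and $g(S)$ the sum of their gains. In classification there are $n$ training points, of which $n_t$ reach $t$. If $\rho(t)$ of these lie outside the majority class at $t$, then

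$$a_t=\rho(t)-\rho(l(t))-\rho(r(t)).$$

Thus $g(S)$ is the number of training errors saved by using $S$ in place of its root.

Give each split $t$ a positive penalty function $\Phi_t$. For $\alpha\ge0$, *bottom-up pruning* defines trees $S_t(\alpha)\preccurlyeq T_t$ as follows. At a leaf, $S_t(\alpha)=\{t\}$. At a split, form the *candidate* $C=[[t,S_{l(t)}(\alpha),S_{r(t)}(\alpha)]]$. If

$$g(C)>\alpha\,\Phi_t(k(C)), \tag{1}$$

then $t$ is *kept* and $S_t(\alpha)=C$. Otherwise $t$ is *cut* and $S_t(\alpha)=\{t\}$. The tree at the root is denoted $T(\alpha)$, and $\{T(\alpha):\alpha\ge0\}$ is the *family of prunings*.

The *pessimistic penalties* are

$$\Phi_t(k)=\sqrt{n_t\,(k+\beta d_t+\gamma)},\qquad 0\le\beta\le1,\quad \gamma\ge0. \tag{2}$$

Dividing (1) by $n_t$ gives the usual comparison of error rates. After constants are absorbed into $\alpha$, the rule of Mansour [2] has $\beta=0$. The rule of Kearns and Mansour [3] for a finite class of tests has $\beta=1/2$ or $1$, according as size counts nodes or leaves. Its $\gamma$ is $O(1+\log(n/\delta))$, where $\delta$ is a confidence parameter.

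### A. Motivation

Breiman *et al.* [4] proved that minimizing cost plus an additive size penalty yields a nested family. Scott [1] extended this to subadditive penalties such as the square root. These families have at most $|T|$ members and can be listed in $O(|T|^2)$ time. Scott closed by asking whether fast algorithms and nestedness carry over to other pruning strategies, and his first example was the pessimistic pruning of [2], [3].

The penalty (2) is subadditive in $k$, which might suggest a positive answer. More recently, Balcan and Sharma [5] bounded the number of problem instances needed to tune Mansour's test. However, the candidate at a node depends on every decision below it, so a node may have many thresholds. We know of no earlier superpolynomial lower bound on the resulting family, or of an upper bound of the order proved here.

Long solution paths are known for other problems. They can be exponential for support vector machines [6] and the lasso [7], and parametric shortest paths in $N$-vertex graphs have $N^{\Theta(\log N)}$ breakpoints in the worst case [8], [9]. Like [9], our construction refines the parameter axis recursively using several copies of a smaller instance.

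### B. Overview

Section II treats general local penalties. It shows that a single subadditive penalty shared by all nodes gives a nested family. It then bounds the family by $|T|^{O(\log|T|/\log\log|T|)}$ when each node has its own nondecreasing subadditive penalty. Section III proves a matching lower bound for (2), which answers both of Scott's questions negatively in the worst case. Section IV determines the complexity of choosing $\alpha$ by validation, and Section V concludes.

As in [1]–[3], the initial tree is part of the input. We do not claim that our examples are produced by a particular growing heuristic.

## II. General Local Penalties

### A. Nested Families

*Proposition 1:* Suppose $\Phi_t=\Phi$ for all $t$, where $\Phi(j+k)\le\Phi(j)+\Phi(k)$. If $\alpha<\alpha'$, then $T(\alpha')\preccurlyeq T(\alpha)$.

*Proof:* We show $S_t(\alpha')\preccurlyeq S_t(\alpha)$ by induction from the leaves. We may assume that $t$ is kept at $\alpha'$. Let $C'$ and $C$ be its candidates at $\alpha'$ and $\alpha$. By induction, $C$ arises from $C'$ by replacing certain leaves $u$, each kept at $\alpha$, with $S_u=S_u(\alpha)$. Hence

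$$g(C)=g(C')+\sum_u g(S_u)>\alpha\Big(\Phi(k(C'))+\sum_u\Phi(k(S_u))\Big)\ge\alpha\Phi(k(C)),$$

and $t$ is kept at $\alpha$. ∎

The factor $n_t$ in (2) destroys this monotonicity. Take $\beta=\gamma=0$. Let one child of the root be a leaf with class counts $(0,4800)$, and let the other have two leaves with counts $(90,0)$ and $(0,10)$. As $\alpha$ passes $9/(7\sqrt2)$, $1$, and $8/7$, the size of $T(\alpha)$ runs through $3,1,2,1$.

### B. Counting and Computing the Prunings

Every test (1) holds exactly when $\alpha$ is below a threshold. Accordingly, partitions of the parameter axis will consist of intervals closed on the left and open on the right.

*Theorem 1:* Let $N=|T|\ge4$. Suppose each $\Phi_t$ is positive and nondecreasing, with $\Phi_t(k)\le k\Phi_t(1)$. Then $[0,\infty)$ can be partitioned into at most

$$(16N^{11})^{\lceil\log N/\log\log N\rceil}$$

intervals, on each of which every $S_t$ is constant.

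The hypothesis covers all positive nondecreasing subadditive penalties, including (2).

The theorem also bounds the cost of listing the family. Start at $\alpha=0$, run one pruning pass, and move to the least value of $g(S_t)/\Phi_t(k(S_t))$ over the kept nodes. Repeat until no node is kept. Nothing changes between consecutive values, and some $S_t$ changes at each new value. The number of passes is therefore at most the bound in Theorem 1.

### C. Proof of Theorem 1

We need a weak form of a lemma of Goemans on geometrically decreasing subset sums (see [10]).

*Lemma 1:* Let $u\in\mathbb R^N$ and $y_1,\dots,y_m\in\{0,1\}^N$. If $\langle u,y_i\rangle>(1+1/N)\langle u,y_{i+1}\rangle>0$ for all $i<m$, then $m\le N^4$.

*Proof:* Otherwise, select the $N+1$ vectors with indices $1,1+N^3,\dots,1+N^4$. Their inner products with $u$ decrease by factors exceeding $2^{N^2}\ge N\cdot N!$. By Cramer's rule, these vectors satisfy a nontrivial integer relation with coefficients at most $N!$ in absolute value. Take its inner product with $u$. The first nonzero term is larger in absolute value than the sum of the rest, a contradiction. ∎

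Put $R=\lceil\log N\rceil$ and fix $m\ge1$. Call $t$ *small* if $|T_t|\le m$, and *large* if $m<|T_t|\le Rm$. Let $J$ be an interval on which $S_t$ is constant for every small $t$. We will divide $J$ into at most $16N^{11}$ intervals on which the same holds for every large $t$. Applying this with $m=1,R,R^2,\dots$ proves the theorem.

*Step 1: Chains.* From a large node $t$, descend through large nodes for as long as the current node has exactly one large child. List the nodes visited from the bottom as $v_1,\dots,v_h=t$. This is the *chain* of $t$. The node $v_1$ has zero or two large children, and we call the pair of trees at its children the *input*.

Suppose the input has total gain $G$ and $k$ splits. If $v_1,\dots,v_{i-1}$ are kept, the candidate at $v_i$ has gain $G+A_i$ and $k+K_i$ splits, where $A_i$ and $K_i$ are constant on $J$. Set

$$c_i=\Phi_{v_i}(k+K_i),\qquad \tau_i=(G+A_i)/c_i .$$

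The first node of the chain to be cut has the least index $i$ with $\tau_i\le\alpha$.

*Step 2: Cells.* For each chain we mark two kinds of points. The first kind are the numbers

$$(A_j-A_i)/\Phi_{v_j}(K_j-K_i),\qquad i<j.$$

These include all thresholds that can occur in the chain after a cut.

For the second kind, fix $i<j$ and $k<N$ such that $c_j-c_i>c_j/N$. For each subset sum $G$ of the gains, let $I_G$ be the closed interval with endpoints $\tau_i$ and $\tau_j$. Define $\alpha^*=(A_j-A_i)/(c_j-c_i)$ and $G^*=\alpha^*c_i-A_i$. Then

$$\tau_i=\alpha^*+\frac{G-G^*}{c_i},\qquad \tau_j=\alpha^*+\frac{G-G^*}{c_j}.$$

If two of these intervals are disjoint and lie on the same side of $\alpha^*$, their values of $|G-G^*|$ differ by a factor exceeding $c_j/c_i>1+1/N$. Apply Lemma 1 with $\pm u$ consisting of the $N-1$ gains and $-G^*$. It shows that at most $2N^4+1$ of the intervals are pairwise disjoint. The greedy choice of right endpoints therefore gives at most $2N^4+1$ points that meet every $I_G$. Mark these points.

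There are at most $N$ chains, so the marks divide $J$ into at most

$$1+N\big(N^2+N^3(2N^4+1)\big)\le4N^8$$

intervals, called *cells*. Within a cell, whenever $v_i$ is cut, $S_t$ equals a tree $Q_i$ that does not depend on $\alpha$ or the input.

*Step 3: One change per input.* Fix a cell and hold the input fixed. We claim that $S_t$ changes at most once in the cell.

Let $p(\alpha)$ be the index of the first cut, or $\infty$ if there is none. This function is nonincreasing, and $S_t$ is constant while $p$ is. Suppose $p$ first changes at an interior point of the cell, taking the value $j$. That point is $\tau_j$.

Consider $\alpha\ge\tau_j$ in the cell, and let $i=p(\alpha)\le j$. If $i=j$, then $v_j$ is cut. If $i<j$, then $\tau_j<\tau_i\le\alpha$. The interval $[\tau_j,\tau_i]$ contains no mark, so $c_j-c_i\le c_j/N$. Since $v_i$ is cut and gains are nonnegative, the candidate at $v_j$ has gain at most

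$$A_j-A_i=\tau_jc_j-\tau_ic_i\le\tau_i(c_j-c_i)\le\alpha c_j/N\le\alpha\Phi_{v_j}(1).$$

Thus $v_j$ is cut in this case too. Hence $S_t=Q_j$ from $\tau_j$ onward, proving the claim.

*Step 4: Counting.* Let $P(t)$ be the number of maximal intervals of the cell on which $S_t$ is constant. If $v_1$ has no large child, Step 3 gives $P(t)\le2$. If it has large children $x,y$, then $P(t)\le2(P(x)+P(y))$.

Let $\mu(t)$ count the large nodes in $T_t$ with no large child. Since $2(4^a+4^b)\le4^{a+b}$ for $a,b\ge1$, induction gives $P(t)\le4^{\mu(t)}$. The nodes counted by $\mu(t)$ have disjoint branches with more than $m$ leaves each. Therefore $\mu(t)<R$ and $P(t)\le4N^2$. Refining over all large nodes divides the cell into at most $4N^3$ intervals, and $J$ into at most $16N^{11}$. ∎

## III. Pessimistic Penalties

### A. Main Result

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Let $N$ be sufficiently large, $0\le\beta\le1$, $0\le\gamma\le N^c$, and $n\ge2^{C\log^4N}$. Then there exist a tree $T$ with at most $N$ leaves, a two-class training sample of size $n$, and values $\alpha_1<\dots<\alpha_m$ with

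$$m\ge N^{c\log N/\log\log N},$$

such that under (2) the trees $T(\alpha_1),\dots,T(\alpha_m)$ have equal size and strictly decreasing training error.

In particular, none of these trees is a pruned subtree of another. Together with Theorem 1, this shows that the largest family has $N^{\Theta(\log N/\log\log N)}$ members. Because $n$ and $\gamma$ are prescribed before the tree is built, the theorem covers the choice $\gamma=O(\log(n/\delta))$ of [3] for fixed $\delta$, on taking $n=\lceil2^{C\log^4N}\rceil$.

A superpolynomial sample size is unavoidable. Every positive breakpoint has the form $g/\Phi_t(k)$ for integers $1\le g\le n$ and $k<N$, so the family has at most $nN^2$ members.

The construction imitates a successive-approximation analog-to-digital converter. The gain of one subtree approximates $\alpha$, and comparing the two reveals another bit of $\alpha$. Each comparison cuts off that subtree, so it consumes a copy of it. We arrange for the position of the cut to record the new bit together with several earlier ones. As a result, $q$ further bits multiply the size by only $O(q)$.

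### B. Weighted Trees

Fix a sufficiently large integer $q$ and put

$$H=2^q,\quad L=\lfloor q/\log q\rfloor,\quad M=H^4,\quad \theta=M^{-10},\quad \varepsilon=\theta H^{-L}.$$

For $\alpha\in I=[1,1+\theta)$, let $s=\lfloor(\alpha-1)/\varepsilon\rfloor$. Write

$$s=\sum_{i=1}^Lx_iH^{L-i},\qquad s_j=\sum_{i=1}^jx_iH^{L-i},$$

with digits $x_i\in\{0,\dots,H-1\}$. All of these are functions of $\alpha$.

We first work without training data. In a *weighted tree*, each split $v$ has a gain $a_v>0$, a *weight* $w_v>0$, and an *offset* $b_v\in[0,M]$. Its penalty is $\Phi_v(k)=w_v\sqrt{k+b_v}$. Leaves have weight zero, and each *slack* $w_v^2-w_{l(v)}^2-w_{r(v)}^2$ must be positive. The *output* is the pair $(g,k)$ of the pruned tree, as a function on $I$.

*Definition 1:* A *gadget* is a tree with a rule that assigns gains and weights to it for every choice of offsets in $[0,M]$. The result must be a weighted tree whose output does not depend on the offsets. The gadget has *bound* $W>0$ if its root weight is always at most $W$.

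We build gadgets with four operations. Recall that $\alpha<2$ on $I$.

1) *Scaling.* Multiplying all gains and weights by $\lambda>0$ changes no decision. The output becomes $(\lambda g,k)$ and the bound becomes $\lambda W$.

2) *Blocks.* Let $g\ge2W\sqrt{P+M}$. Take a balanced tree with $P$ splits, each of gain $g/P$. Give a node weight $kW/P$ if its branch has $k$ splits. All slacks are positive and all splits are kept. The output is $(g,P)$ and the bound is $W$.

3) *Joins.* Take gadgets with outputs $(g_1,k_1)$, $(g_2,k_2)$ and bounds $W_1,W_2$. Place them under a new root of weight $W=W_1+W_2$ and gain $a$, where $a\ge2W\sqrt{k_1+k_2+1+M}$ throughout $I$. The root is kept, and the output is $(g_1+g_2+a,\,k_1+k_2+1)$.

4) *Ladders.* Take a gadget with root $v_0$, output $(g,k)$, and bound $W$. A ladder with $h$ rungs and *step* $(a,\kappa)$ adds nodes $v_1,\dots,v_h$, where $v_i$ has left child $v_{i-1}$, weight $w_i$, and offset $b_i$. We require

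$$W<w_1<\dots<w_h,\qquad a\ge4w_h\sqrt{\kappa+M}. \tag{3}$$

If $\kappa=1$, then $v_i$ has gain $a$ and its right child is a leaf. If $\kappa>1$, then $v_i$ has gain $a/2$ and its right branch is a block with output $(a/2,\kappa-1)$ and bound 1. In this case we also require $W,w_1,\dots,w_h$ to increase by at least 1 at each step, so that the slacks are positive.

The first rung to be cut has the least index $i$ with

$$g+ia\le\alpha w_i\sqrt{k+i\kappa+b_i}. \tag{4}$$

All higher rungs are then kept, because $ja\ge4w_h\sqrt{j\kappa+M}$ for $j\ge1$. The output is therefore $((h-i)a,(h-i)\kappa)$.

### C. Reading the Digits of the Parameter

*Definition 2:* A *$\kappa$-register* for an integer-valued function $x$ on $I$ is a gadget with output $(x,\kappa x)$. A *$j$-tracker* is a gadget with bound $M^{-9}$ and output $(g_0+\varepsilon s_j,k_0)$, for constants $0\le g_0\le1/4$ and $M^4\le k_0\le2M^4$.

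*Lemma 2 (Inversion):* Let $h\le M$ and $\kappa\le M^5$. Suppose a gadget has bound 1 and output $(x,k)$, where $x\in\{0,\dots,h-1\}$ and $k\le M^2$. Adding at most $2M^{16}$ splits and scaling gives a $\kappa$-register for $h-1-x$ with bound $2M^{-7}$.

*Proof:* Put $p=M^8$. Join the gadget to a block with output $(3p,p^2)$ and bound 1, using gain $6p\ge4\sqrt{2p^2}$. Add a ladder with $h$ rungs, step $(p,\kappa)$, and weights

$$w_i=9+i+(i-\tfrac12)/p\le2M.$$

These meet the requirements on a ladder.

The left side of (4) is $(9+i)p+x$. The right side is $\alpha w_i\sqrt{p^2+z}$ for some $0\le z\le2M^6$. It is at least $pw_i=(9+i)p+i-\frac12$, and it exceeds this number by at most

$$pw_i(\theta+z/p^2)\le6/M\le1/4.$$

Thus (4) holds exactly when $i\ge x+1$, and the first cut is at rung $x+1$. Scaling by $1/p$ completes the proof. ∎

*Lemma 3 (Comparison):* Let $\Delta$ be a positive integer. Suppose $1\le x\le H-1$ and $s_j+\Delta x\le H^L$ on $I$. Take one $j$-tracker and one $M^5$-register for $x$ with bound $2M^{-7}$. Adding $H+1$ splits and scaling gives a 1-register with bound 1 for

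$$y=\begin{cases}x,&s\ge s_j+\Delta x,\\ x-1,&s<s_j+\Delta x.\end{cases}$$

*Proof:* Put $\kappa=M^5$ and $a=1/(4H)$. Scale the register by $a+\varepsilon\Delta\le1$ and join it to the tracker, using gain $3/4-g_0\ge1/2$. This gain suffices: the new root has weight at most $3M^{-7}$, and its candidate has at most $M^6-M$ splits. The output is

$$\big(\tfrac34+\varepsilon(s_j+\Delta x)+ax,\;\;k_0+1+\kappa x\big).$$

Add a ladder with $H$ rungs, step $(a,1)$, and weights $w_i=D_i^{-1/2}$, where

$$D_i=k_0+1+\kappa(H-i)+i+b_i .$$

We have $D_i-D_{i+1}\ge1$ and $M^4\le D_i\le\kappa H$. Hence $M^{-3}\le w_1<\dots<w_H\le M^{-2}$, and (3) holds. With $\xi=x+i-H$, inequality (4) becomes

$$1+\varepsilon(s_j+\Delta x)+a\xi\;\le\;\alpha\sqrt{1+\kappa\xi/D_i}. \tag{5}$$

Note that $\kappa/D_i\ge1/H$ and $0\le\varepsilon(s_j+\Delta x)\le\theta$. We check three cases.

- If $\xi\le-1$, the right side is at most $\alpha(1+\xi/(2H))\le1+\theta+2a\xi$. So (5) fails by at least $a-\theta$.
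- If $\xi=0$, then (5) holds exactly when $s\ge s_j+\Delta x$.
- If $\xi=1$, the right side is at least $1+1/(3H)$ and the left is at most $1+\theta+1/(4H)$. So (5) holds.

The rungs with $\xi=0$ and $\xi=1$ exist because $1\le x\le H-1$. The first cut is therefore at rung $H-y$. Scaling by $4H$ gives output $(y,y)$ and bound $4HM^{-2}\le1$. ∎

*Lemma 4:* There are $j$-trackers for $0\le j\le L$, and 1-registers with bound 1 for $x_1,\dots,x_L$. Each has at most $H^{67}$ splits and depth at most $H^2$.

*Proof:* A block with output $(M^{-6},M^4)$ and bound $\theta$ is a 0-tracker. Suppose we have a $j$-tracker with $Z_j$ splits, where $j<L$.

We first compute $x_{j+1}$. Let $z_i=\lfloor x_{j+1}/2^{q-i}\rfloor$ be the number formed by its leading $i$ bits. A single leaf is a 1-register for $z_0=0$. Given a 1-register with bound 1 for $z_i$, where $i<q$, proceed as follows.

1) Apply Lemma 2 with $h=H/2$ and $\kappa=1$, and scale by 2. The output gain is $H-2-2z_i$.
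2) Apply Lemma 2 with $h=H$ and $\kappa=M^5$. This gives a register for $2z_i+1$.
3) Apply Lemma 3 with a fresh copy of the $j$-tracker and $\Delta=H^{L-j}/2^{i+1}$.

The last step is allowed because $(2z_i+1)\Delta<H^{L-j}\le H^L-s_j$. Since $2z_i\Delta\le s-s_j<(2z_i+2)\Delta$, it yields a register for $z_{i+1}$. After $q$ rounds we have a register for $x_{j+1}$ with at most $q(Z_j+5M^{16})$ splits.

Next put $u=\varepsilon H^{L-j-1}\le\theta/H$ and take two copies of this register. Scale the first by $2u$. Invert the second with $h=H$ and $\kappa=1$, and scale it by $u$. The two outputs sum to

$$\big(u(H-1)+ux_{j+1},\;H-1\big).$$

Join these gadgets, and join the result to the $j$-tracker, using gain $M^{-6}$ both times. Since $\varepsilon s_j+ux_{j+1}=\varepsilon s_{j+1}$, the output has the form required of a $(j+1)$-tracker.

Each such step raises the bound by at most $\theta$, raises $g_0$ by at most $3M^{-6}$, and raises $k_0$ by $H+1$. Over $L$ steps, all three stay within Definition 2. The join gains suffice because $M^{-6}\ge2M^{-9}\sqrt{2M^4+M}$.

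Finally, $Z_{j+1}\le(2q+1)Z_j+(10q+3)M^{16}$, so

$$Z_j+7M^{16}\le8M^{16}(2q+1)^j\le8H^{64}q^{2L}\le H^{67}.$$

Blocks have depth $O(q)$ and each step adds depth $O(qH)$. The total depth is $O(q^2H)\le H^2$. ∎

### D. Proof of Theorem 2

It remains to replace weights by training data. We describe this for any weighted tree $U$ with offsets $b_v=\beta d_v+\gamma/2$, where $d_v$ is depth in $U$.

*Step 1: Expansion.* Form $T$ by replacing each split $v$ with two splits $v^-$ and $v^+$. The lower node $v^-$ takes the two expanded branches of $v$. The upper node $v^+$ has $v^-$ as its left child and a new leaf as its right child. For a scale $\lambda>0$, give $v^-$ gain $\lambda a_v$ and $v^+$ gain zero.

Allow real sample counts for the moment. Share $\lambda^2/2$ times the slack of $v$ equally among the new leaf and any leaf children of $v$. Then $n_{v^+}=\lambda^2w_v^2/2$, and $v^+$ has depth $2d_v$. Under (2),

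$$\Phi_{v^-}(2k-1)\le\Phi_{v^+}(2k)=\lambda w_v\sqrt{k+b_v}. \tag{6}$$

The inequality uses only $\beta\le1$ and $n_{v^-}\le n_{v^+}$.

We claim by induction that pruning $T$ gives the expansion of the pruning of $U$, for every $\alpha$. If $v$ is kept, (6) shows that $v^-$ and $v^+$ are kept. If $v$ is cut but $v^-$ is kept, (6) shows that $v^+$ is cut. If $v^-$ is cut, the candidate at $v^+$ has gain zero, so $v^+$ is cut.

*Step 2: Labels.* Suppose the gains $a_t$ of $T$ are integers. Choose an *imbalance* $e_{\rm root}\in\{1,2\}$ with the parity of $n$, and define

$$e_{l(t)}=e_t+\operatorname{sgn}(e_t)\,a_t,\qquad e_{r(t)}=-\operatorname{sgn}(e_t)\,a_t. \tag{7}$$

Every split has nonzero imbalance, since the nodes $v^-$ have positive gain. Suppose each leaf count $n_t$ is an integer, at least $|e_t|$, with the parity of $e_t$. Place $(n_t+e_t)/2$ points of one class and $(n_t-e_t)/2$ of the other at that leaf. Then $\rho(t)=(n_t-|e_t|)/2$ at every node, and the gain at $t$ is

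$$\tfrac12\big(|e_{l(t)}|+|e_{r(t)}|-|e_t|\big)=a_t,$$

as required. The leaves may be taken to be consecutive intervals of the real line.

*Step 3: Rounding.* Let $q=\lfloor(\log N)/68\rfloor$ and let $U$ be the $L$-tracker of Lemma 4. For $c\le1/100$ its offsets are at most $H^2+H\le M$. Also $|T|\le2H^{67}+1\le N$. Consider the $H^L$ parameter values $1+\varepsilon(s+\frac12)$, for $0\le s<H^L$. The *margin* of a test is the absolute difference of the two sides of (1).

When a split is created, its gain, weight, and slack lie between $2^{-O(q^2)}$ and $2^{O(q^2)}$. At the chosen parameter values, its margin is at least $2^{-O(q^2)}$. Indeed, for blocks, joins, and rungs above a cut, the margin is at least a quarter of the candidate's gain. For the remaining rungs it is at least $1/4$ in Lemma 2 and $\varepsilon/2$ in Lemma 3.

Afterward the split is scaled $O(qL)$ times, by factors in $[\varepsilon,1/\varepsilon]$. Since $\log(1/\varepsilon)=O(q^2)$, all gains, weights, and slacks of $U$ lie between $2^{-O(q^4)}$ and $2^{O(q^4)}$, and all margins are at least $2^{-O(q^4)}$.

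Choose $\lambda$ so that the real counts sum to $n$. Round the gains down to integers and compute (7). Round each leaf count down to an integer of the required parity, and add the total deficit, which is even, to one leaf.

Each candidate's gain changes by at most $|T|$ and each $n_t$ by at most $2|T|$. Both sides of every test therefore change by at most $2^{O(q)}$, whereas the tests at the nodes $v^+$ that decide the induction in Step 1 have margins at least $\lambda2^{-O(q^4)}$. For $C$ large, these tests keep their outcomes. The inequality in (6) survives rounding, so the conclusion of Step 1 still holds at the chosen values.

For $C$ large, the rounded gains at the nodes $v^-$ are also positive. Moreover, leaf counts are at least $\lambda^22^{-O(q^4)}-2$, while imbalances are at most $2+\lambda2^{O(q^4)}$ in absolute value. Thus Step 2 applies.

The tree obtained at $1+\varepsilon(s+\frac12)$ has $2k_0$ splits, and its gain is within $|T|$ of $\lambda(g_0+\varepsilon s)$. As $\lambda\varepsilon>2|T|$, these gains increase strictly with $s$. The number of trees is $H^L=2^{q\lfloor q/\log q\rfloor}$, which proves the theorem for a suitable $c$. ∎

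## IV. Choosing the Parameter by Validation

A large family does not by itself prevent us from finding its best member quickly. We now show that this task is also hard, under a standard assumption.

An *instance* consists of a tree together with two-class training and validation counts at its leaves, written in binary. Let $E(\alpha)$ be the number of validation errors of $T(\alpha)$, with labels assigned by training majority and a fixed rule for ties.

The Exponential Time Hypothesis (ETH) [11] implies that 3-SAT on $V$ variables cannot be decided in time $2^{o(V)}$. The *pseudo-dimension* of tuning is the largest $m$ for which there are $m$ instances and thresholds $\eta_1,\dots,\eta_m$ such that the comparisons $E_i(\alpha)>\eta_i$ realize all $2^m$ patterns. It governs the number of instances needed to learn $\alpha$ by uniform convergence [5].

*Theorem 3:* Fix rational $\beta\in[0,1]$ and $\gamma\ge0$ in (2).

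1) On instances of length $\ell$, $\min_\alpha E(\alpha)$ can be computed in time $\ell^{O(\log\ell/\log\log\ell)}$. Under ETH, it cannot be computed in time $\ell^{o(\log\ell/\log\log\ell)}$.
2) On instances with at most $N$ leaves and unrestricted counts, the pseudo-dimension is $\Theta(\log^2N/\log\log N)$.

If each test were instead applied to the unpruned branch $T_t$, each node would have one threshold, and the pseudo-dimension would be $O(\log N)$. Part 2 rules out such a bound for the bottom-up rule.

*Proof:* The algorithm of Section II-B gives the stated running time. It runs in exact arithmetic because the squares of all thresholds are rational. If $B$ is the bound in Theorem 1, then $m$ instances realize at most $mB$ patterns. Hence $2^m\le mB$, which gives the upper bound in part 2.

*Exact counts.* For the lower bounds we use Section III-D without rounding. With rational offsets, all gains and squared weights in our gadgets are rational. For a gadget with $2^{O(q)}$ splits, take $\lambda$ to be a sufficiently large multiple of 12 and of their denominators, chosen so that all gains and leaf counts are even. This requires $2^{O(q)}$ bits and time. The expanded tree then follows the weighted tree at every $\alpha$.

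*Functions of three digits.* Choose any three of the digits $x_1,\dots,x_L$, allowing repetition. Invert their registers with $h=H$ and $\kappa=1$, and scale the results by $1$, $H$, and $H^2$. Combine them using two joins of gain 1. The output gain is an integer in $[2,H^3+1]$ that determines the three digits.

Apply Lemma 2 once more, with $h=H^3+2$ and $\kappa=1$. The position $p$ of the cut in this final ladder determines the three digits. The gadget has at most $H^{68}$ splits and depth at most $2H^3$.

By (7), the nodes $v_i^\pm$ of the expanded ladder all have the same label, and the right child of $v_i^-$ has the opposite label. A validation point at that child receives the opposite label exactly when $p<i$. By choosing its class, we can make it contribute either $\mathbb I_{\{p\ge i\}}$ or $1-\mathbb I_{\{p\ge i\}}$ to the error. Every $f:\{1,\dots,h\}\to\{0,1\}$ satisfies

$$f(p)=f(1)+\sum_{i=2}^h\big(f(i)-f(i-1)\big)\mathbb I_{\{p\ge i\}}.$$

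Consequently, the error on $I$ can be made equal to a known constant plus any Boolean function of the three digits.

Take one such instance for each of the $qL$ bits of $s$. All patterns occur as $\alpha$ ranges over $I$, and each instance has $2^{O(q)}$ leaves. This proves part 2.

*Encoding a formula.* Given a 3-CNF formula with $V$ variables and $O(V^3)$ distinct clauses, choose the least sufficiently large $q$ with $qL\ge V$. Identify the variables with bits of $s$. For each clause, build the gadget above for the indicator that the clause is violated.

Add two *guards*. Each is a single split of weight $(1+b_v)^{-1/2}$, and their gains are $1$ and $1+\theta$. They are kept exactly when $\alpha<1$ and $\alpha<1+\theta$, respectively. Join all the gadgets, with the second guard leftmost. Compute integer gains for these joins using the full number of splits below them, so that they are kept for all $\alpha<2$. The depth is at most $M/2$, so all offsets remain in $[0,M]$.

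Expand the tree, and let $F$ be the number of validation points used for the clauses. At the right child of the lower node of each guard, place $F+1$ further validation points. For the first guard, give them the guard's label. For the second, give them the opposite label.

Both groups are classified correctly on $I$. The first is misclassified when $\alpha<1$. The second is misclassified when $\alpha\ge1+\theta$, because it then falls in a leaf on the leftmost path, and all labels on that path agree. Thus the minimum of $E$ is attained in $I$. It equals a known constant plus the least possible number of violated clauses.

The instance has length $\ell=2^{O(q)}$, and $q^2/\log q=O(V)$. A running time of $\ell^{o(\log\ell/\log\log\ell)}$ would therefore decide satisfiability in time $2^{o(V)}$. ∎

## V. Conclusion

On a tree with $N$ leaves, a square root penalty gives at most $N$ nested prunings when it is applied globally [1], or bottom-up with the same weight at every node. With the local weights of pessimistic pruning, the worst-case number is $N^{\Theta(\log N/\log\log N)}$. Under ETH, and with counts given in binary, listing the whole family is an optimal way to minimize validation error, up to a constant factor in the exponent.

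We have made no attempt to optimize that constant, and our examples are far larger than trees met in practice. Two questions remain. The first is the joint dependence on $N$ and the sample size $n$, and in particular how closely the bound $nN^2$ can be approached. The second is the typical size of the family when the tree is grown greedily from independent observations.

## References

[1] C. Scott, "Tree pruning with subadditive penalties," *IEEE Trans. Signal Process.*, vol. 53, no. 12, pp. 4518–4525, 2005.

[2] Y. Mansour, "Pessimistic decision tree pruning based on tree size," in *Proc. 14th Int. Conf. Machine Learning*, 1997, pp. 195–201.

[3] M. Kearns and Y. Mansour, "A fast, bottom-up decision tree pruning algorithm with near-optimal generalization," in *Proc. 15th Int. Conf. Machine Learning*, 1998, pp. 269–277.

[4] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and Regression Trees*. Belmont, CA: Wadsworth, 1984.

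[5] M.-F. Balcan and D. Sharma, "Learning accurate and interpretable tree-based models," arXiv:2405.15911, 2024.

[6] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, no. 1, pp. 168–195, 2012.

[7] J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path," in *Proc. 29th Int. Conf. Machine Learning*, 2012.

[8] D. Gusfield, "Sensitivity analysis for combinatorial optimization," Ph.D. dissertation, Univ. of California, Berkeley, 1980.

[9] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, Univ. of Michigan, 1983.

[10] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, vol. 1, D.-Z. Du and P. M. Pardalos, Eds. Boston, MA: Kluwer, 1998, pp. 429–478.

[11] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.
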